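# Data Passes versus Test Order in Markov Blanket Discovery: A Law with Three Regimes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning a Markov blanket by conditional independence (CI) tests uses three resources: tests, conditioning variables per test, and passes over the data. We ask how they trade against each other. Consider faithful Bayesian networks with $n$ variables, maximum degree $d$ and unknown variable order. Tests are exact, condition on at most $q$ variables, and are issued in $r$ batches, one per pass. Fix $\varepsilon\in(0,1)$ and $d\ge2\lceil1/\varepsilon\rceil+4$, and let $d^2<q\le n^{1-\varepsilon}$ and $r\ge10d^2\ln n$. We prove that the optimal number of tests is $M^d$, up to a factor $n^{O(1/\varepsilon)}$ whose exponent does not depend on $d$, where $M$ is the median of $n/(qr)$, $\sqrt n$ and $n/\min(q,r)$. Passes and test order therefore play symmetric roles. At first either replaces the other, then neither helps, and finally only the scarcer one counts. The upper bounds are deterministic and recover the whole equivalence class. The lower bounds hold for randomized algorithms that seek a single blanket.**

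***Index Terms*—Markov blanket, IPC-MB, data passes, conditional independence tests, lower bounds.**

## I. Introduction

The Markov blanket $MB(T)$ of a target $T$ has served as the ideal feature subset since the work of Koller and Sahami [1]. Algorithms that learn it include IAMB [2], PCMB [3] and IPC-MB [4]. Fu and Desmarais [4] judge them by three costs. One is the number of CI tests. Another is the *order* of the tests, meaning the size of the conditioning sets, which governs how much data is needed. The third is the number of *data passes*: the contingency tables for a batch of tests are filled in one scan, and the next batch is chosen from the results. They remark that theory usually ignores this last cost.

Known guarantees fall into two groups. The first keeps the order low. On networks of degree $d$, the PC algorithm [5], in its stable form [6], makes $O(n^{d+2})$ tests of order at most $d$ in $d+1$ passes. The second group makes fewer tests by conditioning on large sets. Total conditioning [7] finds $MB(T)$ in one pass with $n-1$ tests of order $n-2$. MARVEL [8] starts from such blankets, and the recent algorithms of [9] and [10] condition on whole ancestral sets. As for lower bounds, Korhonen, Fomin and Parviainen [11] relate the number of tests to their order in undirected networks, without counting passes. Choo and Shiragur [12] count rounds of interventions rather than of tests.

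We ask what the three costs are worth in terms of one another. For exact tests, large fixed $d$, order between $d^2+1$ and $n^{1-\varepsilon}$, and at least logarithmically many passes, Table 1 gives the answer.

**Table 1.** Optimal number of tests under the conditions of Theorem 2, up to a factor $n^{O(1/\varepsilon)}$.

| Regime | Tests | Role of order $q$ and passes $r$ |
|---|---|---|
| $qr\le\sqrt n$ | $(n/qr)^d$ | Either replaces the other |
| $qr\ge\sqrt n$ and $\min(q,r)\le\sqrt n$ | $n^{d/2}$ | Neither helps |
| $\min(q,r)\ge\sqrt n$ | $(n/\min(q,r))^d$ | Only the scarcer one counts |

For example, order $\sqrt n$ and $O(\log n)$ passes allow $O(n^{d/2+3})$ tests, which halves the leading exponent of PC. Raising the order to $n^{0.99}$ and the number of passes to $\sqrt n$ then saves at most a fixed power of $n$, however large $d$ is.

Section II states the model, the main theorem and two algorithms. Section III analyses the algorithms. Section IV proves the lower bounds and examines IPC-MB. Section V concludes.

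## II. Theory Foundation and Overall Description

### A. Theory Foundation

Let $G$ be a DAG on a set $V$ of $n$ nodes, each with at most $d$ parents and children in total. The distribution is faithful to $G$: the statement $I(x,y|S)$, that $x$ and $y$ are independent given $S$, holds exactly when $S$ d-separates them.

We write $Pa(v)$ for the parents of $v$. The sets $An[Y]$ and $Des[v]$ of ancestors and descendants include $Y$ and $v$ themselves. A set $W$ is *ancestral* if $An[W]=W$. Its *moral graph* is obtained from the induced subgraph $G[W]$ by joining co-parents and dropping directions. The neighbours of $x$ in that graph form $MB_W(x)$, which has at most $d^2$ members, and $MB(T)=MB_V(T)$. The words "first" and "last" refer to a fixed topological order, which the algorithms do not know.

**Theorem 1 (Known facts)**

(a) $I(x,y|S)$ holds iff $S$ separates $x$ from $y$ in the moral graph of $An[\{x,y\}\cup S]$. Separation in the moral graph of a larger ancestral set is therefore sufficient [13].

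(b) $I(v,y|S)$ holds if $Pa(v)\subseteq S$ and $S\cup\{y\}$ avoids $Des[v]$. This follows from (a).

(c) Two DAGs have the same independencies iff they have the same skeleton and v-structures [14]. If $x-z-y$ is a path and $I(x,y|S)$ holds, the path is a v-structure iff $z\notin S$ [5].

(d) Every DAG has a faithful distribution [15].

The skeleton and v-structures determine every Markov blanket.

**Definition 1 (Passes)** In one pass, an algorithm submits a batch of tests and then receives their correct verdicts. It has no other access to the data. Let $N(n,d,q,r)$ be the least $N$ for which some randomized algorithm, using at most $r$ passes and $N$ tests of order at most $q$, outputs $MB(T)$ with probability at least $2/3$ for every such $G$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$ and $\varepsilon$, but not on $n$, $q$ or $r$.

**Theorem 2 (Main result)** Fix $\varepsilon\in(0,1)$, put $c=\lceil1/\varepsilon\rceil$, and fix $d\ge2c+4$. Let $d^2<q\le n^{1-\varepsilon}$ and $r\ge10d^2\ln n$, and put
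$$M=\operatorname{median}\Big\{\frac n{qr},\ \sqrt n,\ \frac n{\min(q,r)}\Big\}.$$
Then
$$\Omega\big(M^d/n^{c+3}\big)\ \le\ N(n,d,q,r)\ \le\ O\big(n^4M^d\big).$$
The upper bound is achieved by a deterministic algorithm that finds the skeleton and all v-structures.

Total conditioning shows that some upper limit on $q$ is necessary.

### B. Overall Architecture

A node is easy to learn once we can condition on its parents while avoiding its descendants. Our two algorithms (Fig. 1) avoid descendants in different ways. *TopDown* collects constraints on the variable order, starting from low-order tests. *BottomUp* works on the last nodes, which have few descendants.

**Definition 2 (Probe)** To *probe* $S$ is to test $I(x,y|S)$ and $I(x,y|S\cup\{w\})$ for all distinct $x,y,w\notin S$. Whenever $I(x,y|S)$ holds, we record the set
$$D(x,y,S)=\{w\notin S\cup\{x,y\}:\ I(x,y|S\cup\{w\})\text{ fails}\}.$$
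A node $v$ is *resolved* once $Pa(v)$ has been probed.

At any time, let $\Gamma$ be the graph of the pairs that no test has found independent. Write $x\preceq y$ if every recorded set containing $x$ also contains $y$. Write $x\prec y$ if $x\preceq y$ holds and $y\preceq x$ does not. Put
$$CanPa(v)=\{x: xv\in\Gamma,\ x\preceq v\},\qquad Early(v)=\{x: xv\in\Gamma,\ x\prec v\}.$$

**Definition 3 (Sink pair)** Let $v\in W$ and $P\subseteq W\setminus\{v\}$. Then $(v,P)$ is a *sink pair* of $W$ if:

1. $I(v,y|P)$ holds for all $y\in W\setminus(P\cup\{v\})$; and
2. no $I(x,y|S)$ holds with $v\in\{x,y\}\cup S\subseteq P\cup\{v\}$.

```
TopDown(d, q, r)
1. m = ⌈8d²n/r⌉
2. probe every set of size ≤ ⌊d/2⌋                       // one pass
3. repeat
4.    Σ = {v : |CanPa(v)| ≤ (d+1)³};  U = V \ Σ
5.    for v ∈ Σ: probe each subset of CanPa(v) of size ≤ d   // pass A
6.    if U = ∅: return Γ and its v-structures
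7.    for x ∈ Σ:                                         // pass B
         Z(x) = union of {y} ∪ CanPa(y) over y = x
                and the Γ-neighbours y of x in Σ
         probe each subset of Z(x) of size ≤ d²
8.    for v ∈ U with |Early(v)| ≤ 3d²m:                  // pass C
         split Early(v) into fewest groups of size ≤ ⌊q/d⌋
         test I(v,y | S\{y}) for all y ∈ Early(v)
            and all unions S of at most d groups
         P(v) = the nodes y for which all these tests fail
9.    probe each P(v) of size ≤ d                        // pass D

BottomUp(d, q, r)
1. Δ = ⌈4n/min(q,r)⌉;  W = V
2. while W ≠ ∅
3.    test I(x,y | S\{x,y}) for all x,y ∈ W              // one pass
         and all S in the family of Lemma 7
      H = graph on W of the pairs not found independent
4.    for each v with at most d H-neighbours,            // one pass
         and each set P of these neighbours:
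         run the tests of Definition 3 for (v,P)
5.    while one of these (v,P) is a sink pair of the current W:
         record P as the parents of v; delete v from W
6. return the recorded DAG
```

**Fig. 1.** The two algorithms. All sets used in a pass are computed before that pass begins.

## III. Specification and Proof of Soundness

### A. Learn Candidate Parents

The first lemma is a known principle [9], [10]. We include its short proof.

**Lemma 1** A recorded set $D(x,y,S)$ avoids $An[\{x,y\}\cup S]$ and contains all descendants of its members.

*Proof.* Put $W=An[\{x,y\}\cup S]$ and take $w\in D(x,y,S)$. If $w$ were in $W$, then $S\cup\{w\}$ would still separate $x$ from $y$ in the moral graph of $W$. So $w\notin W$, and a proper descendant $w'$ of $w$ lies outside $W\cup An[w]$. The moral graph of $W\cup An[w]$ has an $x$–$y$ path avoiding $S$. This path also avoids $w'$ and lies in the moral graph of $W\cup An[w']$. Hence $w'\in D(x,y,S)$. ∎

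Thus $\preceq$ is transitive, and $x\in An[y]$ implies $x\preceq y$. It follows that $CanPa(v)$ contains $Pa(v)$ and that $Early(v)$ contains no descendant of $v$. The set $CanPa(v)$ can only shrink over time.

Call a node *heavy* if it has more than $\lfloor d/2\rfloor$ parents. After Line 2 of *TopDown*, every unresolved node is heavy.

**Lemma 2** A set $Y$ of heavy nodes is entered by at least $|Y|$ arcs from outside.

*Proof.* A heavy node has more parents than children. Sum this difference over $Y$. The arcs inside $Y$ cancel. ∎

The algorithm cannot see which nodes are resolved. The next lemma supplies a visible substitute.

**Lemma 3** At any time after Line 2, every resolved node $v$ satisfies $|CanPa(v)|\le(d+1)^3$.

*Proof.* The set $Q=\{x:x\preceq v\}$ is ancestral. For each resolved $z\in Des[v]\cap Q$, put $F(z)=Des[z]\cap Q$. We claim that
$$\text{every parent of a node of }F(z)\text{ lies in }F(z)\cup Pa(z).\tag{1}$$
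Suppose that $y\to w$ with $w\in F(z)$ and $y\notin F(z)\cup Pa(z)$. Since $y\in Q$, it is not in $Des[z]$, so $I(z,y|Pa(z))$ holds. The path $z\to\cdots\to w\leftarrow y$ is active given $Pa(z)\cup\{w\}$. Hence $D(z,y,Pa(z))$ contains $w$. By Lemma 1 it does not contain $v$, which is in $An[z]$. This contradicts $w\preceq v$ and proves (1).

By (1), $Pa(z)$ separates $F(z)$ from the remaining nodes in the moral graph of $Q$.

Let $C(z)$ consist of the nodes of $F(z)$ that lie in $F(z')$ for no resolved $z'\in F(z)\setminus\{z\}$. The nodes of $C(z)\setminus\{z\}$ are unresolved, hence heavy. By (1), their parents lie in $C(z)\cup Pa(z)$. So every arc entering $C(z)\setminus\{z\}$ starts in $\{z\}\cup Pa(z)$, and Lemma 2 gives $|C(z)|\le1+d(d+1)$.

Now take $x\in CanPa(v)\setminus Pa(v)$. Since $Pa(v)$ was probed, $x$ is a descendant of $v$, so $x\in F(v)$. Let $z$ be the last resolved node of $F(v)\cap An[x]$. Then $x\in C(z)$. If $z$ were neither $v$ nor a child of $v$, then $v$ would lie outside $F(z)\cup Pa(z)$, and the probe of $Pa(z)$ would have removed $xv$ from $\Gamma$. Therefore
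$$|CanPa(v)|\le d+(d+1)(d^2+d+1)\le(d+1)^3.\qquad∎$$

### B. Learn from the Top

Consider one iteration of *TopDown*. By Lemma 3, all nodes of $U$ are unresolved at its start, and hence heavy.

Pass A resolves all nodes of $\Sigma$. By Theorem 1(b), it also separates any two nonadjacent nodes of $\Sigma$. Each $x\in\Sigma$ then has at most $d$ $\Gamma$-neighbours in $\Sigma$, so $|Z(x)|=O(1)$. Moreover, $Z(x)$ contains $x$, its parents, its children in $\Sigma$, and their parents. This gives the following fact.

**(2)** If an ancestral set $W$ contains $x\in\Sigma$ but no child of $x$ in $U$, then $MB_W(x)\subseteq Z(x)$, and pass B probes $MB_W(x)$.

**Lemma 4** Let $x\in\Sigma$ have a child $y\in U$. Let $z$ be a node such that $W=An[Pa(y)\cup\{z\}]$ contains no child of $x$ in $U$. After pass B, either $y$ is resolved or $y\not\preceq z$.

*Proof.* Put $B=MB_W(x)$, which is probed by (2). If $Pa(y)\subseteq B\cup\{x\}$, then $Pa(y)\subseteq Z(x)$ and $y$ is resolved.

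Otherwise $y$ has a parent $p\in W\setminus(B\cup\{x\})$. Then $I(x,p|B)$ holds, and the collider $x\to y\leftarrow p$ puts $y$ in $D(x,p,B)$. Adding a node of $W$ to $B$ preserves the separation in the moral graph of $W$. So $z\notin D(x,p,B)$. ∎

**Lemma 5** Each iteration resolves at least $\min(m,|U|)/d^2$ nodes of $U$.

*Proof.* We may assume that fewer than $m$ nodes of $U$ are resolved by the end of pass B.

Call $Y\subseteq U$ *closed* if $An[Y]\cap U=Y$. For such a set, let $X(Y)$ be the set of nodes of $\Sigma$ with a child in $Y$. All arcs entering $Y$ start in $X(Y)$, so Lemma 2 gives $|X(Y)|\ge|Y|/d$. For $x\in X(Y)$, let $f_Y(x)$ be the first child of $x$ in $Y$. No proper ancestor of $f_Y(x)$ is a child of $x$ in $U$. The map $f_Y$ is at most $d$-to-one.

Let $Y_0$ consist of the first $\min(m,|U|)$ nodes of $U$. It is closed, and the image of $f_{Y_0}$ has at least $|Y_0|/d^2$ members. We show that each member $v$ is resolved in this iteration. Suppose that $v$ is still unresolved after pass B. Below, $\preceq$ and $Early(v)$ refer to that moment.

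*All parents of $v$ are early.* Apply Lemma 4 with $y=v$ and with $z$ any parent of $v$. It gives $v\not\preceq z$. Hence $Pa(v)\subseteq Early(v)$.

*Few early nodes lie in $U$.* Let $X_0$ be the set of nodes of $\Sigma$ with a child in $U\cap An[v]$. Since $U\cap An[v]\subseteq Y_0$, we have $|X_0|\le dm$. The set $Y=\{y\in U:y\preceq v\}$ is closed. For $x\in X(Y)\setminus X_0$, Lemma 4 applies with $y=f_Y(x)$ and $z=v$. As $f_Y(x)\preceq v$, the node $f_Y(x)$ is resolved. Hence $|X(Y)\setminus X_0|\le dm$, and $|Y|\le2d^2m$.

*Few early nodes lie in $\Sigma$.* Take $x\in\Sigma\setminus X_0$ with $x\prec v$, and put $W=An[\{x,v\}]$. This set contains no child of $x$ in $U$. It contains no child of $v$ either, because $x\notin Des[v]$. So $v\notin MB_W(x)$, and by (2) the pair $xv$ has left $\Gamma$.

Thus $Early(v)\subseteq X_0\cup Y$ has at most $3d^2m$ members, and pass C treats $v$. One of the unions $S$ contains $Pa(v)$, and $Early(v)$ contains no descendant of $v$. Theorem 1(b) gives $P(v)=Pa(v)$, so pass D resolves $v$. ∎

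**Theorem 3** Let $d\ge4$, $q>d^2$ and $r\ge10d^2\ln n$. Then *TopDown* finds the skeleton and v-structures of $G$ in at most $r$ passes, using
$$O\big(n^3\max\{\sqrt n,\ n/(qr)\}^d\big)$$
tests of order at most $q$.

*Proof.* At termination every node is resolved, so every nonadjacent pair has a known separating set. Theorem 1(c) gives correctness. Probes have order at most $d^2+1$, and pass C has order at most $q$.

A resolved node belongs to $\Sigma$ in all later iterations. By Lemma 5, at most $d^2n/m$ iterations have $|U|\ge m$, and at most $d^2\ln n+1$ have $0<|U|<m$. The number of passes is therefore at most
$$2+4\,(d^2n/m+d^2\ln n+1)\le r.$$

Line 2 costs $O(n^{\lfloor d/2\rfloor+3})$ tests. There are at most $n+1$ iterations. Each makes $O(n)$ probes, costing $O(n^4)$ tests, and $O(n^2(1+m/q)^d)$ tests in pass C. Since $m=O(1+n/r)$ and $d\ge4$, the bound follows. ∎

### C. Learn from the Bottom

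Call $W$ *proper* if the independencies among its nodes are exactly those of $G[W]$. The set $V$ is proper. The next lemma is a form of the sink elimination of Dor and Tarsi [16] and of the removability test of [8].

**Lemma 6** Let $W$ be proper.

(a) A sink of $G[W]$ forms a sink pair with its parents in $G[W]$.

(b) If $(v,P)$ is a sink pair, then $G[W]$ has the same independencies as the DAG obtained from $G[W\setminus\{v\}]$ by adding $v$ with parents $P$. In particular, $W\setminus\{v\}$ is proper.

*Proof.* All graph terms refer to $G[W]$.

(a) The first condition is Theorem 1(b). In the second, $x$ and $y$ are adjacent, or they have the common child $v\in S$.

(b) By the first condition, $P$ contains the neighbours of $v$. It then also contains the other parents of the children of $v$.

Suppose that $y\in P$ is not adjacent to $v$. The two have no common child in $A=An[\{v,y\}]$. So they are separated by $MB_A(v)\subseteq P\setminus\{y\}$, contrary to the second condition. Thus $P$ is exactly the set of neighbours of $v$, and $v$ is a parent in no v-structure.

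Next let $x,y\in P$ be nonadjacent, with $x$ the later one. If $x$ were a child of $v$, then $Pa(x)$ would separate them. This set contains $v$ and lies in $P\cup\{v\}$, which again violates the second condition. So both are parents of $v$.

Reversing all arcs out of $v$ therefore changes no v-structure. It makes $v$ a sink and so creates no cycle. Apply Theorem 1(c), and note that deleting a sink preserves the independencies among the other nodes. ∎

The conditioning sets come from the superimposed codes of Kautz and Singleton [17].

**Lemma 7** For $W\subseteq V$ and $\Delta\ge1$, there is an explicit family of $O((\Delta\log n)^{d+1})$ subsets of $W$, each of size at most $n/\Delta+d$, with the following property. For disjoint $P,L\subseteq W$ with $|P|\le d$ and $|L|\le\Delta$, some member contains $P$ and avoids $L$.

*Proof.* Put $\lambda=\lceil\log_2n\rceil$ and choose a prime $p$ with $d\Delta\lambda<p\le2d\Delta\lambda$. Number the nodes from $0$ to $n-1$. Let $g_x$ be the polynomial over $\mathbb F_p$ whose coefficients are the binary digits of $x$.

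For each $a\in\mathbb F_p$, partition $W$ by the value of $g_x(a)$. Cut the classes into at most $2p$ pieces of size at most $\lceil n/p\rceil$. The family consists of all unions of at most $d$ pieces of one partition.

Two distinct polynomials agree at fewer than $\lambda$ points. So for some $a$, no node of $P$ shares a class with a node of $L$. Take the pieces that meet $P$. ∎

**Theorem 4** Let $2d\le q\le n$ and $r\ge2$. Then *BottomUp* finds a DAG with the skeleton and v-structures of $G$ in at most $r$ passes, using
$$O\big(n^4\,(n/\min(q,r))^d\big)$$
tests of order at most $q$.

*Proof.* By Lemma 6(b), $W$ stays proper. By induction and Theorem 1(c), the recorded DAG has the skeleton and v-structures of $G$.

At the start of an iteration, let $L$ be the last $\min(\Delta,|W|)$ nodes of $W$. In $G[W]$, the descendants of each $v\in L$ lie in $L$. Lemma 7 provides a set that contains the parents of $v$ and avoids $Des[v]$. So Line 3 separates $v$ from each earlier nonadjacent node. Later nodes are themselves in $L$. Hence every $v\in L$ has exactly its true neighbours in $H$.

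While a node of $L$ remains, the last such node is a sink of the current $G[W]$. It gives a sink pair by Lemma 6(a). So Line 5 deletes all of $L$.

There are at most $\lceil n/\Delta\rceil$ iterations, hence at most $2\lceil r/4\rceil\le r$ passes. The order is at most $q/4+d\le q$. The number of tests is $O(n^3\Delta^d\log^{d+1}n)=O(n^4\Delta^d)$. ∎

## IV. Study of Hard Networks

### A. Revealing a Network Pass by Pass

Both lower bounds reveal a random network one layer per pass. This scheme is familiar from parallel query complexity [18], [19].

**Lemma 8** Let $G$ be a random DAG of degree at most $d$, and let $\omega_1,\dots,\omega_r$ be functions of its random choices. Suppose that for each $t$, each test of order at most $q$ has an associated event, that it is *lucky at pass $t$*, and that:

1. given $\omega_1,\dots,\omega_{t-1}$, this event has probability at most $\eta$;
2. outside this event, the verdict equals a fixed function of the test and $\omega_1,\dots,\omega_t$, called the *ideal verdict*;
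3. no function of $\omega_1,\dots,\omega_r$ equals $MB(T)$ with probability above $1/3$.

Then $N(n,d,q,r)\ge1/(3\eta)$.

*Proof.* By Theorem 1(d), every outcome is a legal input. Take an algorithm that makes at most $N$ tests, and fix its coins so that it succeeds on the random $G$ with probability at least $2/3$.

Run it on the ideal verdicts, stopping it if it exceeds its limits. The tests of pass $t$ then depend only on $\omega_1,\dots,\omega_{t-1}$. So some test is lucky with probability at most $N\eta$. If none is lucky, the real run coincides with this run, whose output is a function of $\omega_1,\dots,\omega_r$. Hence $2/3\le N\eta+1/3$. ∎

### B. Networks with Hidden Parents

We use cubic expanders [20]. There is an absolute constant $\gamma>0$ such that, for every even $s\ge4$, some 3-regular graph on $s$ nodes has at least $\gamma|F|$ edges leaving each set $F$ with $|F|\le s/2$. Put $\beta=1+3/\gamma$.

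Suppose that $s\ge4\beta q$, and delete at most $q$ nodes. Any union of the remaining components that has at most $s/2$ nodes then has at most $3q/\gamma$ nodes. If every component were this small, collecting them one at a time would give a union of size in $(3q/\gamma,6q/\gamma]$, a contradiction. So there is one *giant* component with more than $s/2$ nodes, and the others contain at most $3q/\gamma$ nodes in total.

**Theorem 5** For fixed $d\ge6$ and all $q,r\ge1$,
$$N(n,d,q,r)=\Omega\big(q^{-1}(n/(qr))^{d-3}\big).$$

*Proof.* Let $w$ be the largest even integer with $3(r+2)w\le n$. We may assume $w\ge2\beta q+3d$. Otherwise $n/(qr)=O(1)$, and it suffices to note that at least one test is needed.

*The network.* For $0\le i\le r+1$ and $1\le j\le w$, take nodes $a_{ij}\to u_{ij}\to h_{ij}$. We call $i$ their *layer*. Any leftover nodes are isolated.

- Add one directed path through all the $a$-nodes and then all the $h$-nodes, each in lexicographic order.
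- Add a cubic expander on the $a$-nodes, directed along this path.
- For each $i\ge1$, take $d-3$ independent uniform perfect matchings from the $u$-nodes of layer $i-1$ to the $h$-nodes of layer $i$. These arcs give each such $h$-node its *hidden parents*. Repeated arcs are merged.

The degree is at most $d$. Let $T$ be the last $h$-node, and let $\omega_i$ be the matchings into layer $i$.

Let $G_t$ be obtained from $G$ by adding, for every $i>t$, all arcs from the $u$-nodes of layer $i-1$ to the $h$-nodes of layer $i$. It depends only on $\omega_1,\dots,\omega_t$. The ideal verdicts at pass $t$ are those of $G_t$. Each added arc is parallel to a directed path, so $G$ and $G_t$ have the same ancestral sets.

*Lucky tests.* For a test $I(x,y|S)$, call $u_{ij}$ *anchored* if $u_{ij}\notin S$ and $a_{ij}$ lies in the giant component left by $S$. At most $\beta q$ of the $u$-nodes are unanchored. The test is lucky at pass $t$ if some $h_{ij}$ with $i\ge t$ has no anchored parent. This requires $u_{ij}$ to be unanchored, which leaves at most $\beta q$ choices of $h_{ij}$. So we may take
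$$\eta=\beta q\,(\beta q/w)^{d-3}.$$

*Other tests.* Suppose that the test is not lucky, and put $W=An[\{x,y\}\cup S]$. Consider an edge that is in the moral graph of $W$ for $G_t$ but not for $G$. It comes from an $h$-node of $W$ in a layer above $t$. In that case $W$ contains all $a$-nodes and all earlier $h$-nodes. Each end of the edge is therefore $h_{ij}$ or $u_{ij}$ for some $h_{ij}\in W$ with $i\ge t$.

In the moral graph for $G$, such an end is equal or adjacent to an anchored parent of $h_{ij}$. That parent is outside $S$ and is adjacent to the giant component. So all these ends that lie outside $S$ are already connected to one another by paths avoiding $S$. The extra edges do not change the verdict.

Finally, $MB(T)=Pa(T)$ has at most $d$ members. One of them is uniform among $w$ nodes and independent of $\omega_1,\dots,\omega_r$. Any guess succeeds with probability at most $d/w\le1/3$. Apply Lemma 8 with $w=\Omega(n/r)$. ∎

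### C. Networks with a Hidden Order

The next network makes large conditioning sets useless except near the end of the order. Its moral graph is much more highly connected than its skeleton, and a tail of heavy nodes shields the other nodes. The starting point, a randomly labelled power of a path, comes from [11].

**Theorem 6** Fix $\varepsilon\in(0,1)$ and $c=\lceil1/\varepsilon\rceil$. Fix $d$ with $k=\lfloor d/2\rfloor-c\ge2$. For all $1\le q\le n^{1-\varepsilon}$ and all $r\ge1$,
$$N(n,d,q,r)=\Omega\Big(\frac1n\min\Big\{n^{k-1},\ \Big(\frac n{\min(q,r)}\Big)^{2k-1}\Big\}\Big).$$

*Proof.* We may assume that $n$ is large. Put $J=\lfloor n/(10k^2)\rfloor$ and $L=n-J$.

*The network.* It has a *backbone* $b_1,\dots,b_L$ and a *tail* $h_1,\dots,h_J$, with four kinds of arcs.

- $b_i\to b_j$ when $j-i\in\{1,\dots,k\}\cup\{2k,3k,\dots,ck\}$.
- $h_i\to h_j$ when $1\le j-i\le c$.
- Each $h_j$ has a set $\Pi_j$ of $2k-1$ *private* parents. These sets are fixed and disjoint. They consist of nodes $b_i$ with $i\le L-k$ and $i$ divisible by $k$.
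- $b_{L+1-i}\to h_j$ when $1\le i\le k$ and $(i-1)c<j\le ic$.

Every degree is at most $2k+2c\le d$. The sequence $b_1,\dots,b_L,h_1,\dots,h_J$ is a directed path. So the ancestors of a set form the initial segment that ends at its last node.

Assign the $n$ variable names, including $T$, to the nodes uniformly at random.

*What is revealed.* Put $\Delta=\lfloor J/(2r)\rfloor$ if this is at least $4c$, and $\Delta=0$ otherwise. Put $J_t=J-t\Delta$, so that $J_t\ge J/2$ for $t\le r$. Let $R_t$ consist of the nodes $h_j$ with $j>J_t$ and their private parents. Then $|R_t|\le kJ\le n/20$. Let $\omega_t$ be the names on $R_t$.

*Lucky tests.* At pass $t$, two kinds of sets are called *wide*:

- the non-private nodes among $ck$ consecutive backbone nodes;
- the sets $\Pi_j\cup\dots\cup\Pi_{j+c-1}$ with $j+c-1\le J_{t-1}$.

A wide set has at least $c(k-1)$ nodes. Let $Q$ be the set of nodes that carry the variables of a test $I(x,y|S)$. The test is lucky if one of the following holds.

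**(L1)** $Q$ contains a wide set.

**(L2)** $Q$ contains some $\Pi_j$ with $j\le J_{t-1}$, and no $h_i$ with $J_t+2c<i\le J_{t-1}$.

**(L3)** $Q$ contains the non-private nodes among some $k$ consecutive backbone nodes, and no $h_i$ with $ck<i\le J/2$.

All nodes named in these conditions lie outside $R_{t-1}$. Given the earlier information, $Q\setminus R_{t-1}$ is a uniformly random set of a fixed size, at most $q+2$, among at least $n/2$ nodes. It contains $a$ specified nodes with probability at most $(2(q+2)/n)^a$.

It contains $a$ specified nodes and avoids $b$ others with probability at most $\binom{a+b}{a}^{-1}\le(a/b)^a$. To see this, generate it as an initial segment of a random permutation. The $a$ nodes must then precede the $b$ nodes.

We apply these two estimates with a union bound over at most $n$ sets.

- Since $c\varepsilon\ge1$, (L1) has probability $O(n(q/n)^{c(k-1)})=O(n^{2-k})$.
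- In (L3), $\Omega(n)$ nodes are avoided, so its probability is also $O(n^{2-k})$.
- (L2) has probability $O(n(q/n)^{2k-1})$. If $\Delta>0$, then $\Delta-2c=\Omega(n/r)$ nodes are avoided, so its probability is also $O(n(r/n)^{2k-1})$. If $\Delta=0$, then $r=\Omega(n)$ and $\min(q,r)=q$.

We may therefore take
$$\eta=O\big(n\max\{n^{1-k},\ (\min(q,r)/n)^{2k-1}\}\big).$$

*Other tests.* Suppose that the test is not lucky. Let $\Lambda$ be the moral graph of $An[Q]$ with $S$ deleted. We first show that all backbone nodes of $\Lambda$ lie in one component.

Suppose that $Q$ has no node after $h_{ck}$. As (L3) fails, $S$ does not contain $k$ consecutive backbone nodes. The arcs of length at most $k$ then connect the backbone nodes of $\Lambda$.

Otherwise $An[Q]$ contains the backbone and $h_1,\dots,h_{ck}$. Let $i<j\le L-k$ with $j-i\le ck$, and put $i'=i+k\lceil(j-i)/k\rceil\le L$. The node $b_{i'}$ is a child of $b_i$, and it is either $b_j$ or a child of $b_j$. So $b_i$ and $b_j$ are adjacent in the moral graph. As (L1) fails, $S$ does not contain $ck$ consecutive backbone nodes, and $\{b_1,\dots,b_{L-k}\}\setminus S$ is connected. Each of the last $k$ backbone nodes is joined to a whole wide set through its $c$ children in the tail. That set has a node outside $S$, which proves the claim.

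There are now two cases, and $\omega_t$ determines which one applies.

*Case 1: $Q$ contains no $h_i$ with $i>J_t+2c$.* Every $h_j$ in $\Lambda$ has $j\le J_{t-1}$. As (L2) fails, it has a private parent outside $S$. So $\Lambda$ is connected, and the verdict is "dependent".

*Case 2: the last node of $Q$ is $h_\tau$ with $\tau>J_t+2c$.* Then $\Delta\ge4c$, and $\omega_t$ determines $\tau$. Call the backbone nodes and the $h_j$ with $j\le J_t+c$ *inner*. Each inner $h_j$ is joined to the wide set $\Pi_j\cup\dots\cup\Pi_{j+c-1}$. So all inner nodes of $\Lambda$ lie in one component, and we may contract them to a single node.

Every other node lies in $R_t$, and so do all its neighbours in the moral graph. Hence $\omega_t$ determines the contracted graph. It also determines the positions of $x$ and $y$ there, because a variable not on $R_t$ is inner. The verdict computed from this graph serves as the ideal verdict.

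*The final guess.* The target lies on $R_r$ with probability at most $1/20$. Otherwise it has a neighbour outside $R_r$: a non-private backbone node if $T$ is in the backbone, or a private parent if $T$ is in the tail. Given $\omega_r$ and the position of $T$, the name of this neighbour is uniform among at least $n/2$ names. A correct guess has at most $d^2$ members. So any guess succeeds with probability at most $1/20+2d^2/n<1/3$. Lemma 8 completes the proof. ∎

**Proof of Theorem 2.** Put $M_1=n/(qr)$ and $M_2=n/\min(q,r)$. Since $M_1\le M_2$,
$$M=\min\{\max(M_1,\sqrt n),\,M_2\}=\max\{M_1,\,\min(\sqrt n,M_2)\}.$$
The first expression, with Theorems 3 and 4, gives the upper bound.

Theorem 5 gives $N=\Omega(M_1^d/n^3)$. Put $M_3=\min(\sqrt n,M_2)$, so that $1\le M_3\le\sqrt n$. Theorem 6 gives $N=\Omega(M_3^{2k-2}/n)$. Since $2k-2\ge d-2c-3$, this is $\Omega(M_3^d/n^{c+3})$. The second expression for $M$ now gives the lower bound. ∎

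### D. Position of IPC-MB

The routine *RecognizePC* of IPC-MB spends one pass on each order $0,1,2,\dots$. It conditions only on surviving candidates, and it stops when they are too few to form a larger conditioning set. A descendant of $T$ can survive this search [3], [4]. Iterating the known example shows that IPC-MB can be far from the optimum.

**Lemma 9** For every even $n$, there is a network of degree at most 4 on which IPC-MB uses at least $n/2$ passes, tests of order $n/2-1$, and at least $2^{n/2-1}$ tests.

*Proof.* Put $s=n/2$. Take the path $T\to x_1\to\dots\to x_s$, and add $x_i\leftarrow w_i\to x_{i+1}$ for $1\le i<s$. Every $w_i$ is discarded at order 0.

Fix $j$ and a set $S$ of other $x$-nodes. If $S$ contains no $x_i$ with $i<j$, the directed path from $T$ to $x_j$ is active. Otherwise take the largest such $i$. The path
$$T\to x_1\leftarrow w_1\to\cdots\to x_i\leftarrow w_i\to x_{i+1}\to\cdots\to x_j$$
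is active, since all its colliders lie in $An[x_i]$. So no $x_j$ is discarded, and each is tested against every subset of the others. ∎

## V. Conclusion

For exact tests on faithful networks of fixed degree $d$, and in the range of Theorem 2, we have determined the number of tests needed for a Markov blanket up to a power of $n$ that does not depend on $d$. To this accuracy:

1. The cost is symmetric in the order of the tests and the number of passes.
2. It stays at $n^{d/2}$ from the point where their product reaches $\sqrt n$ until both exceed $\sqrt n$.
3. In the worst case, one blanket costs as much as the whole equivalence class.

The gap between the bounds makes the law informative only when $d$ is large compared with $1/\varepsilon$. The lower bounds concern algorithms that see only test verdicts. For an algorithm that stores the data or a covariance matrix, they limit the rounds of testing rather than the scans. Three problems remain open: the exact exponents for small $d$, the optimum for fewer than logarithmically many passes, and the transition to total conditioning when $q=n^{1-o(1)}$.
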